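\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\indicator}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\renewcommand\P{\operatorname{\mathbf{P}}}
\newcommand\E{\operatorname{\mathbf{E}}}

\begin{document}
\title{A sharp criterion for two-sided optimal stopping of L\'evy processes with smooth rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discounted infinite horizon optimal stopping problems with a running reward of class $C^3$ are studied.
A necessary and sufficient condition is found for the continuation region to be an interval for all L\'evy processes that satisfy two given bounds on exponential moments, and for all perturbations of the reward in a two-dimensional space.
It follows that a payoff which is a mixture of exponentials with at most two changes of sign has at most two optimal thresholds, for any L\'evy process under which the discounted means of these exponentials decay.
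With three changes of sign, the stopping region can locally be an arbitrary closed set.
When the interval is bounded, its endpoints are obtained from the joint law of the overall infimum and supremum.
\end{abstract}

\section{Introduction}

For one-sided optimal stopping of L\'evy processes we know both how to compute the solution and when to expect it.
The computation uses an averaging function of the supremum, see \cite{Surya}.
Increasing logconcave payoffs give one-sided solutions for every L\'evy process, by \cite{LinYao}, and a converse is proved by \cite{HsiauLinYao}.

In the two-sided case, verification theorems were obtained by \cite{MordeckiSalminen}, \cite{ChristensenEtAl} and \cite{MordeckiOliu}.
The last paper, our starting point, writes the value function through the infimum and the supremum, and solves an example with exponential jumps in terms of the roots $-r_1<0<r_2$ of $\psi(z)=r$. Here $\psi$ is the Laplace exponent and $r$ is the discount rate.
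These theorems confirm a candidate interval, but do not say when there is one.
Other solved problems rely on special processes: Brownian motion in the two-sided example of \cite{Boguslavskaya}, jump-diffusions in \cite{ChangSheu}, and spectrally negative processes in \cite{EgamiKoike}.
The difficulty is that a point far from the favourable states may be worth waiting at, because a jump leads from it to those states.
In the related cash balance problem, \cite{Neave} showed that convexity of the cost does not make two-sided rules optimal, and obtained their optimality under symmetry of the cost and unimodality of the increments.

The aim of this paper is to decide when the continuation region is an interval, with no assumption on the shape of the jump measure.
The answer depends on the same numbers $r_1$ and $r_2$.
In its simplest form it reads as follows.
Let $c\in C^3$ be a convex running cost and let $r_1,r_2\geq0$.
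The continuation region is an interval for every L\'evy process with $\psi(-r_1)\leq r$ and $\psi(r_2)\leq r$, and for every affine function added to $c$, if and only if
\begin{equation}\label{eq:convex}
-3r_1\,c''\leq c'''\leq 3r_2\,c''.
\end{equation}
If \eqref{eq:convex} fails at one point, then, for suitable data, the stopping region is locally any prescribed closed set.

The general criterion gives a rule of signs for terminal payoffs $g(x)=\sum_j m_je^{\gamma_jx}$ with $\psi(\gamma_j)<r$, and for continuous mixtures of this kind.
If the coefficients change sign at most twice, there are at most two thresholds.
With three changes no bound exists.
Thus, under these moment conditions, a quadratic polynomial in the price $e^{X}$ has at most two exercise thresholds in every exponential L\'evy model, while a cubic polynomial can have a Cantor set of them.
Payoffs with corners, such as $|x|$, are not covered.

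The main tool is a maximum principle for two copies of the process driven by the same increments.
Two-point maximum principles are classical for elliptic equations, see \cite{Korevaar}.
Here the position of the second copy and the function to be maximized are chosen together.
We also embed the problem in a monotone one-parameter family, an idea that goes back to \cite{Whittle}.

Section \ref{section:2} states the criterion and proves its sufficiency.
Section \ref{section:3} constructs the irregular stopping regions, which proves necessity.
Section \ref{section:4} contains the rule of signs, a formula for the thresholds, and examples.

\section{A criterion for two-sided solutions}\label{section:2}

Let $X$ be a L\'evy process with respect to a filtration that satisfies the usual conditions.
We write $\E_x$ when it starts from $x$, and $\E=\E_0$.
Its jump measure is $\Pi$, and
$$
\psi(\theta)=\log\E e^{\theta X_1}\in(-\infty,\infty],\qquad\theta\in\R.
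$$
Given $r>0$ and a continuous function $f$, consider the problem
\begin{equation}\label{eq:osp}
W(x)=\sup_\tau\E_x\int_0^\tau e^{-rt}f(X_t)\,dt,
\end{equation}
over the stopping times $\tau\leq\infty$ for which the corresponding expectation with $f^-$ is finite.
The \emph{continuation region} is $C=\{W>0\}$, and its complement is the \emph{stopping region}.
Terminal payoffs are reduced to \eqref{eq:osp} in Section \ref{section:4}.

We call $\tau$ \emph{simple} if it is bounded and $|X|$ is bounded by a constant on $[0,\tau)$.
By localization, $x\in C$ if and only if some simple stopping time has a positive expected reward.
In particular, $C$ is open and contains $\{f>0\}$.
Intervals are allowed to be empty or unbounded.

Fix $r_1,r_2\geq0$ and numbers $-r_1\leq\alpha\leq\beta\leq r_2$.
We consider the processes such that
\begin{equation}\label{eq:moments}
\psi(-r_1)\leq r,\qquad\psi(r_2)\leq r.
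\end{equation}
With $D=d/dx$, let $\K$ be the two-dimensional kernel of $(D-\alpha)(D-\beta)$, and put
$$
h=-(D-\alpha)(D-\beta)f.
$$
The inequality $h\geq0$ says that $e^{-\alpha x}f(x)$ is a concave function of $e^{(\beta-\alpha)x}$ (of $x$, if $\alpha=\beta$). In this scale $\K$ corresponds to the affine functions.
So, when $h\geq0$, the set $\{f+\ell>0\}$ is an interval for each $\ell\in\K$, and $f$ lies below some element of $\K$.

\begin{theorem}\label{theorem:1}
For $f\in C^3(\R)$ the following statements are equivalent.
\begin{itemize}
\item[\rm(a)] On the whole line,
\begin{equation}\label{eq:criterion}
h\geq0\qquad\text{and}\qquad-3r_1h\leq h'+(\alpha+\beta)h\leq3r_2h.
\end{equation}
\item[\rm(b)] For every L\'evy process satisfying \eqref{eq:moments} and every $\ell\in\K$, the continuation region for the reward $f+\ell$ is an interval.
\end{itemize}
\end{theorem}

\begin{remark}
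For $\alpha=\beta=0$ and $f=-c$ we obtain \eqref{eq:convex}.
If $\alpha<\beta$ and $\psi(\alpha),\psi(\beta)<r$, adding $\ell$ amounts to paying $Ae^{\alpha X_\tau}+Be^{\beta X_\tau}$ upon stopping.
For instance, $\alpha=0$ and $\beta=1$ correspond to terminal payoffs that are affine in the price.
Necessity refers to the whole family in {\rm(b)}: a particular problem can have a two-sided solution without \eqref{eq:criterion}.
\end{remark}

In this section we prove that (a) implies (b), with the help of three lemmas.
The first turns \eqref{eq:criterion} into an inequality between two points.
The other two concern random walks.

Put $s=-3r_1-\alpha-\beta$ and $p(D)=(D-s)(D-\alpha)(D-\beta)$.
The lower bound in \eqref{eq:criterion} is equivalent to $p(D)f\leq0$.
Let $H$ solve $p(D)H=0$ with $H(0)=H'(0)=0$ and $H''(0)=1$. For $L>0$ define
$$
\Lambda_+(L)=\frac{H'(L)}{H(L)},\qquad
\Lambda_-(L)=-\frac{H'(-L)}{H(-L)},\qquad
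\kappa(L)=e^{3r_1L}\frac{H(L)}{H(-L)}.
$$

\begin{lemma}\label{lemma:1}
The functions $\Lambda_\pm$ are non-increasing, and
\begin{equation}\label{eq:bounds}
\Lambda_+>-r_1,\qquad\Lambda_->r_1,\qquad0<\kappa(L)\leq e^{r_1L}.
\end{equation}
If $p(D)f\leq0$ and $x-y=L>0$, then
\begin{equation}\label{eq:pair}
\kappa(L)\left[f'(x)-\Lambda_+(L)f(x)\right]+\left[f'(y)+\Lambda_-(L)f(y)\right]\leq0.
\end{equation}
\end{lemma}

\begin{proof}
On $(0,\infty)$ the function $H$ is the convolution of $e^{st}$, $e^{\alpha t}$ and $e^{\beta t}$.
It is therefore positive and logconcave, and $e^{-\beta t}H(t)$ has a positive derivative.
Hence $\Lambda_+$ is non-increasing and $\Lambda_+>\beta\geq-r_1$.
The function $H(-t)$ has the same form with the opposite exponents.
So $\Lambda_-$ is non-increasing and $\Lambda_->-s\geq r_1$.

The exponents of $H_0(t)=e^{r_1t}H(t)$ are $t_1=\alpha+r_1\geq0$, $t_2=\beta+r_1\geq0$ and $-t_1-t_2$. Consequently
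$$
H_0'''=AH_0'-BH_0,\qquad A=t_1^2+t_1t_2+t_2^2\geq0,\quad B=t_1t_2(t_1+t_2)\geq0.
$$
The function $H_0(-t)$ has the same initial data and solves this equation with $+B$ in place of $-B$.
By induction, its Taylor coefficients dominate the absolute values of those of $H_0$.
This gives $\kappa(L)=e^{r_1L}H_0(L)/H_0(-L)\leq e^{r_1L}$.

We also need the identity
\begin{equation}\label{eq:wronskian}
H'(t)^2-H(t)H''(t)=e^{-3r_1t}H(-t).
\end{equation}
If the roots $s_1,s_2,s_3$ of $p$ are distinct, then $H=\sum c_ie^{s_it}$ with $c_i=1/p'(s_i)$.
In that case \eqref{eq:wronskian} follows from $s_1+s_2+s_3=-3r_1$ and from $-c_ic_j(s_i-s_j)^2=c_k$, valid for distinct $i,j,k$.
The other cases follow by continuity.

Denote by $T(f)$ the left-hand side of \eqref{eq:pair}.
Both brackets vanish for $H(\cdot-y)$ and for $H(\cdot-x)$, and \eqref{eq:wronskian} gives $T(H'(\cdot-y))=0$.
These three functions span the kernel of $p(D)$, so $T$ vanishes on it.
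Modulo this kernel, $f$ equals
$$
\varphi(t)=\int_y^tH(t-z)\,p(D)f(z)\,dz,
$$
and $\varphi(y)=\varphi'(y)=0$. Therefore
$$
T(f)=\kappa(L)\int_y^xH(x-z)\left[\Lambda_+(x-z)-\Lambda_+(L)\right]p(D)f(z)\,dz\leq0.\qedhere
$$
\end{proof}

A discounted random walk is described by a measure $\nu$ on $\R$. We assume that
\begin{equation}\label{eq:rho}
\rho(\theta):=\int e^{\theta z}\nu(dz)<1\quad\text{for }-r_1\leq\theta\leq r_2,
\end{equation}
and write $\nu W(x)=\int W(x+z)\,\nu(dz)$.
The next lemma is the key step.

\begin{lemma}\label{lemma:2}
Assume \eqref{eq:criterion} and \eqref{eq:rho}, and let $\nu$ have a smooth density with compact support.
Let $a<b$ be real numbers, and let $W$ be continuous, positive on $(a,b)$ and zero elsewhere.
Put $U=f+\nu W$, and assume that $W=U$ on $[a,b]$.
Then $U'(b)<0<U'(a)$.
\end{lemma}

\begin{proof}
The reflection $x\mapsto-x$ replaces $(\alpha,\beta,r_1,r_2)$ by $(-\beta,-\alpha,r_2,r_1)$ and preserves the hypotheses.
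It is then enough to consider $b$.

The function $W$ is Lipschitz, with a.e.\ derivative $w=U'\indicator_{[a,b]}$. Hence
\begin{equation}\label{eq:both}
W=f+\nu W,\qquad w=f'+\nu w\qquad\text{on }[a,b],
\end{equation}
and clearly $w(b)\leq0$. Define
$$
B=\sup_{a\leq y<b}e^{r_1y}\left[w(y)+\Lambda_-(b-y)W(y)\right].
$$
This number is finite, because $W(y)=O(b-y)$ and $\Lambda_-(L)\sim2/L$ as $L\downarrow0$.
Evaluating at a maximum point of $W$ shows that $B>0$.
With $\rho=\rho(-r_1)<1$, choose $y\in[a,b)$ at which the expression under the supremum exceeds $\rho B$.
Put $L=b-y$ and
\begin{gather*}
v_+=w-\Lambda_+(L)W,\qquad v_-=w+\Lambda_-(L)W,\\
Z(z)=e^{r_1(y+z)}\left[\kappa(L)v_+(b+z)+v_-(y+z)\right].
\end{gather*}
The function $Z$ is bounded. We examine it on three ranges of $z$.

If $z>0$, then $v_+(b+z)=0$.
When $y+z<b$ we have $\Lambda_-(L)\leq\Lambda_-(b-y-z)$, and when $y+z\geq b$ we have $v_-(y+z)\leq0$.
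In both cases $Z(z)\leq B$.

If $z<a-y$, then $v_-(y+z)=0$.
By \eqref{eq:bounds} we have $-\Lambda_+(L)<\Lambda_-(-z)$, so that $e^{r_1(b+z)}v_+(b+z)\leq B$.
It follows that $Z(z)\leq\kappa(L)e^{-r_1L}B\leq B$.

If $a-y\leq z\leq0$, both $b+z$ and $y+z$ belong to $[a,b]$.
Then \eqref{eq:both}, and \eqref{eq:pair} at these two points, give
$$
Z(z)\leq\int Z(z+t)\,e^{-r_1t}\,\nu(dt).
$$

The supremum $Z^*$ of $Z$ on $[a-y,0]$ thus satisfies $Z^*\leq\rho\max(Z^*,B)$, which forces $Z^*\leq\rho B$.
By the choice of $y$,
$$
Z(0)\leq\rho B<e^{r_1y}v_-(y).
$$
This means that $v_+(b)<0$, and $v_+(b)=U'(b)$.
\end{proof}

\begin{lemma}\label{lemma:3}
Assume \eqref{eq:criterion} and \eqref{eq:rho}. Assume also that $h>0$ and that $e^{-\beta x}f(x)\to-\infty$ as $|x|\to\infty$.
Let $W$ be the bounded solution of $W=(f+\nu W)^+$.
Then $\{W>0\}$ is an interval.
\end{lemma}

\begin{proof}
For $k\in\R$ put $f_k=f+ke^{\beta x}$.
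All these functions satisfy the hypotheses, and each $f_k^+$ is bounded.
As $\rho(0)<1$, the equations below have unique bounded solutions, obtained by iteration.
In Steps 1 to 3 we assume that $\nu$ has a smooth density with compact support.

For a compact interval $J$, let $W_k^J$ solve $W=\indicator_J(f_k+\nu W)^+$, and let $U_k^J=f_k+\nu W_k^J$.
Both functions are non-decreasing in $k$ and in $J$, and $U_k^J$ increases strictly with $k$.
The map $k\mapsto W_k^J$ is continuous in the uniform norm, so $k\mapsto U_k^J$ is continuous in $C^2(J)$.
We say that $[a,b]$ is \emph{$k$-admissible} if $U_k^{[a,b]}$ vanishes at $a$ and $b$ and is positive on $(a,b)$.

Let $x^*$ maximize $e^{-\beta x}f(x)$, and let $-k_0$ be the maximum.
Then $f_{k_0}\leq0$, $f_{k_0}(x^*)=0$ and $f_{k_0}''(x^*)=-h(x^*)<0$.
The degenerate interval $\{x^*\}$ is $k_0$-admissible.

\emph{Step 1: an admissible interval can be enlarged continuously.}
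Let $[a,b]$ be $k$-admissible, let $U=U_k^{[a,b]}$, and let $J=[a-\eta,b+\eta]$ with $\eta>0$ small.
If $a<b$, Lemma \ref{lemma:2} gives $U'>0$ on $[a-\eta,a]$ and $U'<0$ on $[b,b+\eta]$.
For $k=k_0$ and $a=b=x^*$ we have instead $U''<0$ on $J$.
In both cases $U<0$ on $J\setminus[a,b]$, so $U_k^J=U$.

For $k'>k$ close to $k$, the function $U_{k'}^J$ satisfies the same inequalities for the derivatives.
It is positive on $[a,b]$ and negative at the endpoints of $J$.
Hence its positivity set in $J$ is an interval $(a',b')\supset[a,b]$, and $[a',b']$ is $k'$-admissible.
These intervals increase continuously with $k'$, and tend to $[a,b]$ as $k'\downarrow k$.

\emph{Step 2: the enlargement continues for all $k$.}
Take a maximal continuous increasing family of $k$-admissible intervals $J_k$, $k_0\leq k<k_1$, that starts as in Step 1 from $\{x^*\}$.
Write $W_k$ and $U_k$ for the associated functions, and suppose that $k_1<\infty$.
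The equation for $W_k$ gives
$$
e^{-\beta x}W_k(x)\leq\frac{k_1-k_0}{1-\rho(\beta)}.
$$
At the endpoints of $J_k$ we have $f_k=-\nu W_k$, so there $e^{-\beta x}f$ is bounded below, uniformly in $k$.
The intervals $J_k$ are therefore uniformly bounded. Let $[a,b]$ be the closure of their union.

As $k\uparrow k_1$, the functions $W_k$ increase to a bounded function $\overline W$, and $U_k\to\overline U=f_{k_1}+\nu\overline W$ locally uniformly.
Thus $\overline W=\overline U>0$ on $(a,b)$, $\overline W=0$ elsewhere, and $\overline U(a)=\overline U(b)=0$.
So $[a,b]$ is $k_1$-admissible, and Step 1 contradicts maximality.
We conclude that $k_1=\infty$.

\emph{Step 3: verification.}
For $k>k_0$, the interval $\{f_k>0\}$ contains $x^*$ and contains no endpoint of $J_k$.
It is then included in $J_k$, and so the $J_k$ exhaust $\R$.
By continuity, each $x\notin J_k$ is an endpoint of $J_{k'}$ for some $k'>k$, and then
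$$
U_k(x)\leq U_{k'}(x)=0.
$$
Hence $W_k$ solves the unrestricted equation $W=(f_k+\nu W)^+$, and its positivity set is an interval.
For $k\leq k_0$ the solution is zero.

\emph{Step 4: general $\nu$.}
By truncation and mollification, $\nu$ is the weak limit of measures $\nu_n$ with smooth compactly supported densities, mass at most $\rho(0)$, and property \eqref{eq:rho}.
Let $W_k$ now solve $W=(f_k+\nu W)^+$, put $U_k=f_k+\nu W_k$, and define $U_{k,n}$ in the same way from $\nu_n$.
The iterates that start from zero are continuous in $(k,x)$, and converge locally uniformly as $n\to\infty$.
They approach the solutions at a geometric rate, uniformly in $n$ and in $k\leq0$.
So, for $k\leq0$, $U_k(x)$ is continuous in $k$ and $U_{k,n}(x)\to U_k(x)$.

Let $x'<x<x''$, with $U_0$ positive at $x'$ and $x''$.
For some $k<0$ and all large $n$, $U_{k,n}$ is positive at $x'$ and $x''$, and by Step 3 also at $x$.
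Therefore $U_0(x)>U_k(x)\geq0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:1}, {\rm(a)} implies {\rm(b)}]
Since $f+\ell$ has the same $h$ as $f$, we take $\ell=0$.
By \eqref{eq:criterion}, $f$ and its first three derivatives grow at most exponentially. Put
$$
\omega(x)=
\begin{cases}
e^{(2\alpha-\beta)x}+e^{(2\beta-\alpha)x},&\text{if }\alpha<\beta,\\
x^2e^{\alpha x},&\text{if }\alpha=\beta,
\end{cases}
$$
and $f^N=f-\omega/N$.
The function $(D-\alpha)(D-\beta)\omega$ is a positive combination of exponentials $e^{\gamma x}$ with $\gamma+\alpha+\beta\in\{3\alpha,3\beta\}$.
Hence $f^N$ satisfies \eqref{eq:criterion} with a strictly positive $h$.
As $f$ lies below an element of $\K$, we also have $e^{-\beta x}f^N(x)\to-\infty$ when $|x|\to\infty$.

Let $X^N$ be $X$ with its jumps of modulus larger than $N$ removed.
The time $T_N$ of the first such jump is independent of $X^N$, and is exponential with rate $\lambda_N=\Pi(|z|>N)$.
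Put $q_N=r+\lambda_N+1/N$.
On $[-r_1,r_2]$ the Laplace exponent of $X^N$ is at most $\psi+\lambda_N<q_N$.

For $\delta>0$, consider the problem with process $X^N$, reward $f^N$ and discount $q_N$, in which stopping is allowed only at multiples of $\delta$.
By dynamic programming, its value is the bounded solution of $W=(\bar f+\nu W)^+$, where
$$
\bar f(x)=\E_x\int_0^\delta e^{-q_Nt}f^N(X^N_t)\,dt,\qquad
\nu(dz)=e^{-q_N\delta}\P(X^N_\delta\in dz).
$$
As $X^N$ has all exponential moments, we can differentiate under the expectation.
Condition \eqref{eq:criterion} consists of linear inequalities invariant under translations, so $\bar f$ satisfies it, with a positive $h$.
By Fatou's lemma, $e^{-\beta x}\bar f(x)\to-\infty$.
Lemma \ref{lemma:3} then shows that the continuation region $C_{N,\delta}$ of this problem is an interval.

We have $C_{N,\delta}\subset C$.
Indeed, for $x\in C_{N,\delta}$ there is a bounded stopping time $\tau$ of $X^N$ such that
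$$
0<\E_x\int_0^\tau e^{-q_Nt}f^N(X^N_t)\,dt
=\E_x\int_0^{\tau\wedge T_N\wedge\zeta}e^{-rt}f^N(X_t)\,dt,
$$
where $\zeta$ is an independent exponential time of rate $1/N$.
Conditioning on $\zeta$ and using $f^N\leq f$, we get $x\in C$.

Conversely, let $x\in C$, and let $\tau$ be simple with a positive expected reward.
For large $N$ we have $X^N=X$ on $[0,\tau)$, and the expected reward of $\tau$ computed with $f^N$ and $q_N$ is still positive.
By dominated convergence it remains positive when $\tau$ is rounded up to a multiple of a sufficiently small $\delta$.
So any two points of $C$ belong to a common interval $C_{N,\delta}\subset C$, and $C$ is an interval.
\end{proof}

\section{On the failure of the criterion}\label{section:3}

When the bounds in \eqref{eq:criterion} are violated, however slightly, the local shape of the stopping region is no longer restricted.

\begin{theorem}\label{theorem:2}
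Let $f\in C^3(\R)$ with $h\geq0$, and assume that one of the two bounds on $h'+(\alpha+\beta)h$ in \eqref{eq:criterion} fails at some point.
Then there exist $\ell\in\K$ and a non-degenerate compact interval $T$ with the following property.
For every closed set $K\subset T$ that contains the endpoints of $T$, there is a compound Poisson process satisfying \eqref{eq:moments} whose stopping region, for the reward $f+\ell$, meets $T$ exactly in $K$.
\end{theorem}

The construction uses only the behaviour of the reward near two of its zeros.

\begin{lemma}\label{lemma:4}
Let $F\in C^2(\R)$ vanish at $y_0$ and at $x_0=y_0+L$, with $L>0$. Assume that $F\leq0$ on $(-\infty,y_0]$, and that
$$
0<-F'(x_0)<e^{-r_1L}F'(y_0),\qquad F''(y_0)<0,\qquad F''(x_0)<0.
$$
Then, for some $\eta>0$, the interval $T=[x_0,x_0+\eta]$ has the property in Theorem \ref{theorem:2} for the reward $F$.
The processes can be chosen with bounded negative jumps, and with $\psi(\theta)<r$ for all $\theta\geq-r_1$.
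\end{lemma}

\begin{proof}
Put $p_0=-F'(x_0)/F'(y_0)$ and $d=-F''(x_0)-p_0F''(y_0)>0$.
Given $\eta$ and $K$, take a smooth function $\chi$ that is positive on $T\setminus K$, negative in the interior of $K$, and zero elsewhere.
Multiplying it by a constant, we arrange that $|\chi''|\leq d/4$.
Let $q$ be the continuous solution on $[0,\eta]$ of the Volterra equation
\begin{multline*}
F'(y_0)q(t)+\int_0^tF''(y_0+t-z)q(z)\,dz\\
=\chi''(x_0+t)-F''(x_0+t)-p_0F''(y_0+t).
\end{multline*}
Choose $\eta<L$, independently of $K$, so small that the right-hand side lies in $[d/2,2d]$, and that $F\geq0$ and $\eta|F''|\leq F'(y_0)/8$ on $[y_0,y_0+\eta]$.
Then $|q|\leq3d/F'(y_0)$. The integral has modulus at most $3d/8$, and so $q>0$.
Integrating twice, and using the definition of $p_0$, we get
\begin{equation}\label{eq:chi}
F(x_0+t)+p_0F(y_0+t)+\int_0^tF(y_0+t-z)q(z)\,dz=\chi(x_0+t).
\end{equation}

Let $\nu$ have an atom of size $p_0$ at $-L$, and density $q(z)$ at the point $-L-z$ for $0\leq z\leq\eta$.
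We have $p_0e^{r_1L}<1$, and the bound for $q$ does not depend on $\eta$ or $K$.
So, if $\eta$ is small enough, $\rho(\theta)\leq\rho(-r_1)<1$ for all $\theta\geq-r_1$.
Let $X$ be the compound Poisson process with $\Pi=r\nu/(1-\rho(0))$, and let $\lambda=\Pi(\R)$.
Then $\nu=\Pi/(\lambda+r)$, and
$$
\psi(\theta)-r=(\lambda+r)(\rho(\theta)-1)<0\quad\text{for }\theta\geq-r_1.
$$

Conditioning on the first jump gives $W=(F/(\lambda+r)+\nu W)^+$.
As $X$ is non-increasing, $W=0$ on $(-\infty,y_0]$.
Hence $(\lambda+r)W=F$ on $[y_0,y_0+\eta]$, and \eqref{eq:chi} gives $(\lambda+r)W=\chi^+$ on $T$.
\end{proof}

\begin{remark}
The effect is not caused by ties.
At the interior points of $K$ we have $\chi<0$, so waiting for the first jump is strictly worse than stopping.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theorem:2}]
By reflection we may assume that the lower bound fails, at a point $y_0$.
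As $h\geq0$, its derivative vanishes at its zeros. So $h(y_0)>0$, and
$$
\mu:=\alpha+\beta+h'(y_0)/h(y_0)<-3r_1.
$$
For $L>0$ choose $\ell\in\K$ such that $F=f+\ell$ vanishes at $y_0$ and at $x_0=y_0+L$.
By concavity, $F\leq0$ on $(-\infty,y_0]$.
As $L\downarrow0$, $F$ converges locally in $C^3$ to the function $F_0\in f+\K$ that has a double zero at $y_0$.
This function satisfies $F_0''(y_0)=-h(y_0)$ and $F_0'''(y_0)=-\mu h(y_0)$.
Taylor's formula and the error term of the trapezoidal rule for $\int_{y_0}^{x_0}F'=0$ give
$$
F'(y_0)=\frac L2h(y_0)+o(L),\qquad F'(y_0)+F'(x_0)=-\frac{L^2}6\mu h(y_0)+o(L^2).
$$
Therefore
$$
-\frac{F'(x_0)}{F'(y_0)}=1+\frac{\mu L}3+o(L),
$$
which belongs to $(0,e^{-r_1L})$ for small $L$.
Lemma \ref{lemma:4} now applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:1}, {\rm(b)} implies {\rm(a)}]
Suppose that $h(y_0)<0$. Then some $f+\ell$ has a strict local minimum at $y_0$, with value zero.
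The set $\{f+\ell>0\}$ is not an interval, and it is the continuation region for the constant process.
So (b) implies $h\geq0$, and the remaining bounds follow from Theorem \ref{theorem:2}.
\end{proof}

\section{An application}\label{section:4}

We return to the problem studied by \cite{MordeckiOliu},
\begin{equation}\label{eq:terminal}
V(x)=\sup_\tau\E_x\left(e^{-r\tau}g(X_\tau)\indicator_{\{\tau<\infty\}}\right),
\end{equation}
whose stopping region is $\{V=g\}$.
We allow $g$ to take negative values; the value function for $g^+$ is the same.

\subsection{A rule of signs}

Let $m$ be a finite signed measure whose support is a compact subset of $\{\gamma\colon\psi(\gamma)<r\}$, and let
\begin{equation}\label{eq:mixture}
g(x)=\int e^{\gamma x}\,m(d\gamma).
\end{equation}
We say that $m$ has \emph{at most two changes of sign} if, for some $\alpha\leq\beta$, the measure
$$
\widetilde m(d\gamma)=(\gamma-\alpha)(\gamma-\beta)\,m(d\gamma)
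$$
is non-negative or is non-positive.
For a finite sum of exponentials, this is the usual count in Descartes' rule.

\begin{theorem}\label{theorem:3}
\begin{itemize}
\item[\rm(a)] Let $X$ be any L\'evy process, and let $g$ be as in \eqref{eq:mixture}.
If $\widetilde m\geq0$, then $\{V>g\}$ is an interval.
If $\widetilde m\leq0$, then $\{V=g\}$ is an interval.
In both cases there are at most two thresholds.
\item[\rm(b)] There is a non-degenerate compact interval $T$ with the following property.
For every closed $K\subset T$ containing the endpoints of $T$, there exist a compound Poisson process and a payoff of the form \eqref{eq:mixture}, which is a cubic polynomial in $e^x$, such that $\{V=g\}\cap T=K$.
\end{itemize}
\end{theorem}

\begin{proof}
Define
\begin{equation}\label{eq:f}
f(x)=-\int e^{\gamma x}(r-\psi(\gamma))\,m(d\gamma).
\end{equation}
Then $g(x)=-\E_x\int_0^\infty e^{-rt}f(X_t)\,dt$, with absolute convergence.
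By the strong Markov property, $V-g$ is the value $W$ in \eqref{eq:osp}.

(a) Let $[-r_1,r_2]$ be the convex hull of the origin and the support of $m$, so that \eqref{eq:moments} holds.
Replacing $\alpha$ and $\beta$ by their nearest points in this interval preserves the sign of $\widetilde m$. We have
$$
h(x)=\int e^{\gamma x}(r-\psi(\gamma))\,\widetilde m(d\gamma).
$$
If $\widetilde m\geq0$, then \eqref{eq:criterion} holds, because $-3r_1\leq\gamma+\alpha+\beta\leq3r_2$ on the support. So Theorem \ref{theorem:1} applies.

The case $\widetilde m\leq0$ is elementary.
For each $\tau$, the function $G_\tau(x)=\E\int_0^\tau e^{-rt}f(x+X_t)\,dt$ satisfies $(D-\alpha)(D-\beta)G_\tau\geq0$.
The sets $\{G_\tau\leq0\}$ are then intervals, and the stopping region is their intersection.

(b) Consider
\begin{equation}\label{eq:cubic}
F(x)=(e^x-2)(e^x-3)(e^x-4),
\end{equation}
with $y_0=\log2$ and $x_0=\log3$.
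At these two points $F'$ equals $4$ and $-3$, and $F''$ equals $-20$ and $-3$.
Lemma \ref{lemma:4}, with $r_1=0$, provides $T$ and the process. The payoff
\begin{equation}\label{eq:gcubic}
g(x)=\frac{24}r-\frac{26\,e^x}{r-\psi(1)}+\frac{9\,e^{2x}}{r-\psi(2)}-\frac{e^{3x}}{r-\psi(3)}
\end{equation}
gives $f=F$ in \eqref{eq:f}.
\end{proof}

\subsection{The thresholds}

Once the continuation region is known to be an interval, its endpoints can be found without any pasting condition.
Let $e_r$ be an exponential time of rate $r$, independent of $X$.
Denote by $I$ and $M$ the infimum and the supremum on $[0,e_r]$ of the process started from zero.

\begin{theorem}\label{theorem:4}
Assume \eqref{eq:moments} and \eqref{eq:criterion}. Assume also that $\max f>0$ and that $f(x)\to-\infty$ as $|x|\to\infty$.
Then $C=(x_1,x_2)$ is bounded and non-empty, and the first exit time from it is optimal.
The pair $(x_1,x_2)$ maximizes
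$$
\Phi(a,b)=\E\left[\indicator_{\{M-I<b-a\}}\int_{a+M}^{b+I}f(y)\,dy\right],\qquad a<b,
$$
and every maximizing pair satisfies $(a,b)\supset(x_1,x_2)$.
\end{theorem}

\begin{proof}
By Theorem \ref{theorem:1}, $C$ is an open interval, and it contains $\{f>0\}$.
Take $\varphi\geq0$ of class $C^2$, with $\varphi(0)=0$ and $\varphi=\max f/r$ outside $(-1,1)$.
The generator of $X$ maps $\varphi$ to a function bounded by some constant $N$.
Suppose that $f\leq-N$ on $[x-1,x+1]$, and let $\sigma$ be the exit time from $(x-1,x+1)$.
The expected reward of a simple $\tau$ is at most
$$
\E_x\left[\int_0^{\tau\wedge\sigma}e^{-rt}f(X_t)\,dt+e^{-r(\tau\wedge\sigma)}\varphi(X_{\tau\wedge\sigma}-x)\right],
$$
which is non-positive by Dynkin's formula. So $C$ is bounded.

Let $\tau^*$ be the exit time from $C$.
By the strong Markov property, nothing is lost on replacing $\tau$ by $\tau\wedge\tau^*$.
The reward process stopped at $\tau^*$ is bounded and continuous.
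The first time at which it meets its Snell envelope is therefore optimal (see Section 2 in \cite{PeskirShiryaev}), and this time is $\tau^*$.

Let $W_{a,b}\leq W$ be the expected reward of the exit time from $(a,b)$.
For all but countably many $x$,
$$
rW_{a,b}(x)=\E\left[f(x+X_{e_r})\indicator_{\{a-I<x<b-M\}}\right].
$$
By time reversal (Lemma II.2 in \cite{Bertoin}), the pair $(X_{e_r}-M,X_{e_r}-I)$ has the law of $(I,M)$.
Integrating in $x$, we obtain
$$
\Phi(a,b)=r\int W_{a,b}(x)\,dx\leq r\int W(x)\,dx.
$$
Equality holds for $(x_1,x_2)$.
Equality for $(a,b)$ forces $W=0$ a.e.\ outside $(a,b)$, so that $(a,b)\supset C$.
\end{proof}

\subsection{Examples}

\paragraph{A payoff with two exponentials.}
Consider
$$
g(x)=A_1e^{-\gamma_1x}+A_2e^{\gamma_2x}-A_0,
$$
with positive constants.
The payoff with $A_1=A_2=1$ and $A_0=2$ was treated for Brownian motion by \cite{Boguslavskaya}.
Let $X$ be any L\'evy process such that
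$$
B_1=A_1(r-\psi(-\gamma_1))>0,\qquad B_2=A_2(r-\psi(\gamma_2))>0.
$$
Here $f=rA_0-B_1e^{-\gamma_1x}-B_2e^{\gamma_2x}$.
If $f\leq0$, it is optimal to stop at once.
Otherwise Theorem \ref{theorem:4} applies. Put
$$
N(\gamma,u)=\E\left[\indicator_{\{M-I<u\}}\int_M^{u+I}e^{\gamma y}\,dy\right].
$$
The maximization of $\Phi(a,a+u)$ in $a$ is elementary.
It shows that the width $u=x_2-x_1$ is the smallest maximizer of
$$
rA_0N(0,u)-(\gamma_1+\gamma_2)
\left(\frac{B_1N(-\gamma_1,u)}{\gamma_2}\right)^{\frac{\gamma_2}{\gamma_1+\gamma_2}}
\left(\frac{B_2N(\gamma_2,u)}{\gamma_1}\right)^{\frac{\gamma_1}{\gamma_1+\gamma_2}},
$$
and that
$$
x_1=\frac1{\gamma_1+\gamma_2}\log\frac{\gamma_1B_1N(-\gamma_1,u)}{\gamma_2B_2N(\gamma_2,u)},\qquad x_2=x_1+u.
$$
As in the example of \cite{MordeckiOliu}, both thresholds are explicit functions of the width.

\paragraph{Asymmetric running costs.}
Take $f=k-c$, with $k$ constant.
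For $c(x)=e^{ax}-ax$ with $a\neq0$ we have $c'''/c''=a$.
The continuation region is then an interval as soon as $\psi(a/3)\leq r$, even if $\E c(X_1)=\infty$.
For $c(x)=\log(e^{ax}+e^{-bx})$ with $a,b>0$, a smooth version of linear holding and shortage costs, we have $|c'''|<(a+b)c''$.
Here it is enough that $\psi(\pm(a+b)/3)\leq r$.

\paragraph{A numerical example.}
A single jump size already breaks the rule of signs for three changes.
Let $r=1$, let the price $S=e^X$ be multiplied by $0.665$ at rate $99$, and take the payoff \eqref{eq:gcubic}.
Write \eqref{eq:cubic} as $P(S)=(S-2)(S-3)(S-4)$.
For $S\leq4$, two jumps bring the price below $2$, so
$$
100\,(V-g)=\left(P(S)+0.99\,P(0.665\,S)^+\right)^+.
$$
At $S=3.005$, $3.06$ and $3.5$, the expression in parentheses is approximately $-0.005$, $0.006$ and $-0.010$.
It is also optimal to stop for $S\leq2$, and to continue for $2<S<3$ and for $S>4$.
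There are therefore at least five thresholds.

\end{document}
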